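\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ent}{{\rm ent}}
\newcommand{\Tr}{\mathop{\rm Tr}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pf}{\noindent{\sc Proof.} }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\title{Entanglement and the Factor of Two\\
in the Sample Complexity of Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample complexity of a discrete memoryless channel is the least
blocklength at which $1/\epsilon$ messages can be sent with error
probability at most $\epsilon$. Viaud and Kontoyiannis determined it,
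in terms of the cutoff rate, to within a factor of two. We show that this
factor is exactly the supremum, over classical channels, of the gain
that shared entanglement provides as $\epsilon\to0$. We construct
channels, with zero-error capacity zero, on which unassisted codes
nearly need the length in their upper bound and entanglement-assisted
codes nearly attain their lower bound, at every $\epsilon$. For
$M\to\infty$ messages and error probability $M^{-\theta}$, the supremum
of the gain in blocklength is $1+\theta$. More generally, every concave
Gallager function is realized, after scaling and in a limit of growing
capacity, by channels whose optimal error exponent at positive rates is
the random coding exponent without entanglement and the sphere packing
exponent with it (except possibly at one rate). Finally, it is NP-hard
to tell which of the two bounds a given channel nearly attains. Hence,
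unless ${\rm P}={\rm NP}$, no polynomial-time computable replacement for
the cutoff rate reduces the factor of two. The main tool is a
nonasymptotic converse for erasure channels whose inputs are scrambled
by an unsatisfiable system of constraints.
\end{abstract}

\section{Introduction}

\subsection{Channels, codes and entanglement}

Let $W$ be a discrete memoryless channel (DMC) with finite input and
output alphabets $A$ and $B$. An {\em unassisted code} of blocklength
$n$ has $M$ distinct codewords in $A^n$ and a possibly randomized
decoder.

In an {\em entanglement-assisted code}, the sender and the receiver
share a finite-dimensional quantum state $\psi$, prepared before the
message is chosen. To send message $m$, the sender applies a measurement
$\{\mathsf F^m_x:x\in A^n\}$ to her part of $\psi$ and transmits the
outcome $x$. On seeing $y\in B^n$, the receiver applies a measurement
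$\{\mathsf D^y_m:1\leq m\leq M\}$ to his part and declares the outcome.
The average error probability is
$$P_e=1-\frac1M\sum_{m,x,y}W^n(y|x)
\Tr\big[(\mathsf F^m_x\otimes \mathsf D^y_m)\psi\big].$$
The channel itself is classical, and there is no feedback. Unassisted
codes are a special case.

We write $\epsilon^*(n,R)$ for the infimum of $P_e$ over unassisted
codes with at least $2^{nR}$ messages, and
$E^*(R)=\limsup_n-\frac1n\log\epsilon^*(n,R)$ for the reliability
function. For real $M>1$ and $\epsilon\in(0,1)$, we let
$N(W,M,\epsilon)$ be the least blocklength of an unassisted code with
at least $M$ messages and $P_e\leq\epsilon$. The subscript ``ent''
marks the same quantities for assisted codes.

\subsection{Known limits}

Entanglement does not increase the capacity $C(W)$ of a classical
channel~\cite{BSST}. Below capacity, both $E^*$ and $E^*_\ent$ lie
between the random coding exponent and the sphere packing exponent,
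which differ at low rates~\cite{gallager}. The stronger resource of
arbitrary non-signalling correlations is well understood.
Matthews~\cite{matthews} identified its performance with the
meta-converse of Polyanskiy, Poor and Verd\'u~\cite{PPV}; for the
resulting sphere packing exponent see Oufkir, Tomamichel and
Berta~\cite{OTB}. Barman and Fawzi~\cite{BF} gave a sharp one-shot
comparison of non-signalling and unassisted codes.

Less is known about how much of this gain entanglement can deliver.
Cubitt, Leung, Matthews and Winter~\cite{CLMW} used Kochen--Specker sets
to increase the number of messages sent without error in one channel
use; see also~\cite{MSS}. Prevedel et al.~\cite{prevedel} lowered a
one-shot error probability. Leung, Man\v cinska, Matthews, Ozols and
Roy~\cite{LMMOR} showed that entanglement can increase the zero-error
capacity, and further examples appear in~\cite{BBG}. These results
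already show that $E^*_\ent$ can differ from $E^*$. The saving in
blocklength is modest, however. In the $E_7$ example of~\cite{LMMOR}
the zero-error capacity rises from $\log7$ to $C(W)=\log9$, so long
codes are shortened by a factor of at most $\log9/\log7<1.13$. We know
of no earlier determination of the largest possible saving.

\subsection{Sample complexity}

Viaud and Kontoyiannis~\cite{VK} introduced the {\em sample complexity}
$n^*(W,\epsilon):=N(W,1/\epsilon,\epsilon)$. For every DMC of positive
capacity and every $\epsilon\in(0,1)$, they proved that
\begin{equation}
\frac{\log(1/\epsilon)-2}{C_{1/2}(W)}\leq n^*(W,\epsilon)
\leq\frac{2\log(1/\epsilon)}{C_{1/2}(W)}+1,
\label{eq:VK}
\end{equation}
where $C_\alpha$ is the Augustin--Csisz\'ar capacity of order $\alpha$,
and $C_{1/2}$ is the cutoff rate. When the zero-error capacity is zero,
they showed that
$\limsup_{\epsilon\to0}\log(1/\epsilon)/n^*(W,\epsilon)$ is the fixed
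point $R_*(W)$ of $E^*$, called the {\em Chernoff rate}, and that
\begin{equation}
\sup_{1/2<\alpha<1}(1-\alpha)C_\alpha(W)\leq R_*(W)
\leq\sup_{0<\alpha<1}(1-\alpha)C_\alpha(W).
\label{eq:VK2}
\end{equation}
They also considered the least $n$, denoted $n^*(W,\epsilon;\beta)$, at
which $2^{n\beta}/\epsilon$ messages can be sent with
$P_e\leq\epsilon$. For $0<\beta<C(W)$ they obtained
\begin{equation}
n^*(W,\epsilon;\beta)\leq
\frac{\log(1/\epsilon)}
{\sup_{1/2<\alpha<1}(1-\alpha)(C_\alpha(W)-\beta)}+1,
\label{eq:VK3}
\end{equation}
and they raised the question of accurate bounds for this quantity.

We ask how far \eqref{eq:VK}--\eqref{eq:VK3} can be improved. The answer
comes from comparing $n^*$ with its assisted version $n^*_\ent$.

\subsection{Outline of main results}

Section~\ref{s:prelim} collects standard facts. In
Section~\ref{s:general} we check that the lower bound in~\eqref{eq:VK}
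holds for assisted codes, so that entanglement can at best halve the
sample complexity as $\epsilon\to0$. Section~\ref{s:scrambled} contains
our channel construction and the converse on which the later results
rest, Theorem~\ref{thm:converse}.

The first main result is Theorem~\ref{thm:main}. For every
$\eta\in(0,1)$ it gives a single DMC $W$ such that, for all
$\epsilon\in(0,1)$,
$$n^*_\ent(W,\epsilon)\leq(1+\eta)\frac{\log(1/\epsilon)}{C_{1/2}(W)}+1
\qquad\mbox{and}\qquad
n^*(W,\epsilon)\geq(1-\eta)\frac{2\log(1/\epsilon)}{C_{1/2}(W)}.$$
Theorem~\ref{thm:gain} then finds the largest gain from entanglement at
every ratio $\theta>0$ of error exponent to rate:
$$\sup_W\;\limsup_{M\to\infty}
\frac{N(W,M,M^{-\theta})}{N_\ent(W,M,M^{-\theta})}=1+\theta.$$

In Section~\ref{s:profiles} we prescribe the capacities of all orders,
through any concave Gallager function and up to a scale factor that
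tends to infinity. Theorem~\ref{thm:profile} shows that the whole gap
between the random coding and sphere packing exponents can still be due
to entanglement. In the same limit, unassisted codes attain
\eqref{eq:VK3} and the left side of~\eqref{eq:VK2}, while assisted codes
attain the right side of~\eqref{eq:VK2}.

Finally, Section~\ref{s:hard} applies the same converse to unassisted
codes alone. Theorem~\ref{thm:hard} shows that it is NP-hard to decide
which end of~\eqref{eq:VK} is nearly attained.

\section{Preliminaries}
\label{s:prelim}

{\bf N.B.} Logarithms are to base 2, and $z^+=\max\{z,0\}$. We always
abbreviate $\ell:=\log(1/\epsilon)$.

\subsection{Error exponents and capacities}

For $\alpha\in(0,1)$, let
$C_\alpha(W)=\sup_P\inf_Q\sum_xP(x)D_\alpha(W(\cdot|x)\|Q)$, where
$D_\alpha$ is the R\'enyi divergence. The {\em Gallager function} of $W$
and its sphere packing exponent are
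$$G_W(\rho):=\max_P\Big[-\log\sum_y\Big(\sum_xP(x)
W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho}\Big],\qquad
E_{\rm sp}(R):=\sup_{\rho\geq0}[G_W(\rho)-\rho R].$$
The following facts are standard; see~\cite{gallager,CK} and
\cite[Section~2]{VK}.

\begin{proposition}[Classical bounds]
\label{prop:classical}
For every DMC $W$:
\begin{itemize}
\item[$(i)$] $G_W(\rho)=\rho\,C_{1/(1+\rho)}(W)$ for $\rho>0$. The
capacity $C_\alpha(W)$ is nondecreasing in $\alpha$, is at most $C(W)$,
and is positive if $C(W)$ is.
\item[$(ii)$] $\epsilon^*(n,R)\leq2^{-n[G_W(\rho)-\rho R]}$ for all
$n\geq1$, $0<R<\log|A|$ and $\rho\in[0,1]$.
\item[$(iii)$] For $R>0$,
$E_{\rm sp}(R)=\max_P\min_{W':\,I(P,W')\leq R}D(W'\|W|P)$.
\end{itemize}
\end{proposition}

Each channel we construct draws a state $\omega$ independently of the
input $x$, and outputs $\omega$ together with a function $f_\omega(x)$.
For such a channel the definition reads
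\begin{equation}
2^{-G_W(\rho)}=\min_P\;\EE_\omega\sum_w
P\big(\{x:f_\omega(x)=w\}\big)^{1+\rho}.
\label{eq:Gstate}
\end{equation}

\subsection{The magic square}

In terms of the Pauli matrices, the Mermin--Peres
square~\cite{mermin,peres} is the array
$$\begin{array}{ccc}
\sigma_x\otimes I& I\otimes\sigma_x&\sigma_x\otimes\sigma_x\\
I\otimes\sigma_z&\sigma_z\otimes I&\sigma_z\otimes\sigma_z\\
-\sigma_x\otimes\sigma_z&-\sigma_z\otimes\sigma_x&\sigma_y\otimes\sigma_y.
\end{array}$$
A {\em line} is a row or a column. The three matrices in a line commute,
and their product is $I$ for a row and $-I$ for a column. We record the
eigenvalue $(-1)^b$ as the bit $b$. A filling of a line with three bits
is {\em valid} if its parity is even for a row, or odd for a column.

\begin{proposition}[Magic square]
\label{prop:square}
\begin{itemize}
\item[$(i)$] Given valid fillings of all six lines, some row and some
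column disagree in their common cell.
\item[$(ii)$] Let two parties share the state
$\Phi=\frac12\sum_{i=1}^4|i\rangle|i\rangle$. If the first measures the
matrices in a line, she obtains a valid filling. If the second measures
the matrix in a cell of that line, he obtains her bit for that cell.
\end{itemize}
\end{proposition}

Indeed, the nine bits of the rows have even sum and those of the columns
have odd sum, which gives~$(i)$. Each matrix $O$ in the array is real
and symmetric, so $(O\otimes I)\Phi=(I\otimes O)\Phi$, which
gives~$(ii)$.

\section{Assisted codes for general DMCs}
\label{s:general}

Assisted codes define hypothesis tests, as observed in~\cite{matthews}.
Given such a code, let
$\mu(x)=\frac1M\sum_m\Tr[(\mathsf F^m_x\otimes I)\psi]$ be the law of the
channel input. Define $\tau(x,y)\in[0,1]$ by
$\mu(x)\tau(x,y)=\frac1M\sum_m\Tr[(\mathsf F^m_x\otimes\mathsf D^y_m)\psi]$.
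The elements of each measurement sum to the identity, so
\begin{equation}
\sum_{x,y}\mu(x)W^n(y|x)[1-\tau(x,y)]=P_e,\qquad
\sum_x\mu(x)\tau(x,y)=\frac1M\quad\mbox{for all }y.
\label{eq:test}
\end{equation}
The next proposition consists of known converses, derived here
from~\eqref{eq:test} for completeness.

\begin{proposition}[Converses for assisted codes]
\label{prop:assisted}
Let $C(W)>0$.
\begin{itemize}
\item[$(i)$] For all $\epsilon\in(0,1)$,
$n^*_\ent(W,\epsilon)\geq(\ell-2)/C_{1/2}(W)$. Hence
$$n^*(W,\epsilon)\leq2\,n^*_\ent(W,\epsilon)+\frac4{C_{1/2}(W)}+1.$$
\item[$(ii)$] If $0<R'<R$, then $E^*_\ent(R)\leq E_{\rm sp}(R')$.
\end{itemize}
\end{proposition}

\pf
For $(i)$ we follow the proof of~\cite[Theorem~4.1]{VK}. Take a code with
$M\geq1/\epsilon$ and $P_e\leq\epsilon$, and let $\hat P$ be the average
of the $n$ marginals of $\mu$. For any distribution $Q$ on $B$,
$$2^{-\frac n2\sum_{a}\hat P(a)D_{1/2}(W(\cdot|a)\|Q)}
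\leq\sum_{x,y}\mu(x)\sqrt{W^n(y|x)Q^n(y)}
\leq\sqrt{1/M}+\sqrt{P_e}\leq2\sqrt\epsilon.$$
The first step is Jensen's inequality. For the second, split the sum
using the weights $\tau$ and $1-\tau$, and apply the Cauchy--Schwarz
inequality and~\eqref{eq:test} to each part. Optimizing over $Q$ gives
$nC_{1/2}(W)\geq\ell-2$. The second claim in~$(i)$ follows
from~\eqref{eq:VK}. Part~$(ii)$ is proved in Appendix~\ref{app:sp}.
\qed

\section{Scrambled erasure channels}
\label{s:scrambled}

\subsection{The construction}

A {\em constraint system} $\mathcal S$ consists of:
\begin{itemize}
\item a set of {\em addresses} $U=\FF_2^k$, of size $K=2^k$;
\item a finite set $V$ of {\em variables}, of size $v$, which includes a
dummy variable $0$;
\item for each $u\in U$, a set $T_u\subset V\setminus\{0\}$ and a
nonempty set of {\em labels} $\Lambda_u\subset\{0,1\}^{T_u}$.
\end{itemize}
Let $A=\{(u,a):u\in U,\ a\in\Lambda_u\}$. For $z\in U$ and $j\in V$,
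define $h_{z,j}:A\to U$ by
$$h_{z,j}(u,a):=\begin{cases}
u+a(j)z,&\mbox{if }j\in T_u\cap T_{u+z},\\
u,&\mbox{otherwise.}\end{cases}$$
For $p\in(0,1)$, the {\em scrambled erasure channel} $W_{\mathcal S,p}$
acts on $x\in A$ as follows. It draws $Z\in U$ and $J\in V$ uniformly and
independently. It outputs $(Z,J,?)$ with probability $p$, and
$(Z,J,h_{Z,J}(x))$ otherwise.

Given $(Z,J)$ and whether an erasure occurred, there are at most $K$
possible outputs, so $C\leq k$. If the address is uniform, then
$h_{z,j}$ takes each value with probability at most $2/K$.
By~\eqref{eq:Gstate}, $2^{-C_{1/2}}\leq p+2/K$. Therefore
\begin{equation}
k-2\leq C_{1/2}(W_{\mathcal S,p})\leq C(W_{\mathcal S,p})\leq k,
\qquad\mbox{whenever }p\leq2^{-k}.
\label{eq:caps}
\end{equation}

One bit of the label is enough to undo the scrambling.

\begin{lemma}[Unscrambling]
\label{lem:unscramble}
Suppose that, in each channel use, the sender can choose any address $u$
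and produce a label $a\in\Lambda_u$, and the receiver can produce a bit
that equals $a(J)$ whenever $J\in T_u$. Then the receiver recovers $u$
from every unerased output.

If also $k\geq3$ and $p=2^{-kL}$ with $L\geq1$, then at least $M$
messages can be sent with $P_e\leq\epsilon$ at blocklength
$$n=\Big\lceil\frac{\log M+\ell/L}{k-2}\Big\rceil.$$
\end{lemma}

\pf
Let the output be $(z,j,w)$. Since $\{w,w+z\}=\{u,u+z\}$, the receiver
can tell whether $j\in T_u\cap T_{u+z}$. If so, he knows $a(j)$, and
$u=w+a(j)z$. If not, $u=w$. The parties thus simulate the $K$-ary
erasure channel.

Put $d=\lceil(\ell+n)/(kL)\rceil$, so that $1\leq d\leq n$. A Hamming ball
of radius $d-1$ in $U^n$ has at most $2^nK^{d-1}$ points. A greedy choice
gives a code of minimum distance at least $d$, whose size has logarithm
at least
$$n(k-1)-k(d-1)\geq n(k-2)-\ell/L\geq\log M.$$
An error requires at least $d$ erasures, which has probability at most
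$2^np^d\leq\epsilon$.
\qed

\subsection{A converse for unassisted codes}

Two inputs $(u,a)$ and $(u',a')$ {\em conflict at $j$} if
$j\in T_u\cap T_{u'}$ and $a(j)\neq a'(j)$. From the definition of $h$,
\begin{equation}
h_{z,j}(u,a)=h_{z,j}(u',a')\qquad
\mbox{if they conflict at $j$ and }z=u+u'.
\label{eq:collide}
\end{equation}
So conflicting inputs collide with probability at least $1/(Kv)$. When
$v$ is much smaller than $K$, this is close, on the exponential scale,
to the collision probability $1/K$ of a random function.

We call $\mathcal S$ {\em $t$-frustrated} if, whenever each of two sets
$F,F'\subset A$ contains inputs with at least $t$ different addresses,
some member of $F$ conflicts with some member of $F'$. For such systems,
codes whose rate is not too small do little better than random codes.

\begin{theorem}[Converse for frustrated systems]
\label{thm:converse}
Let $\mathcal S$ be $t$-frustrated, let $p\in(0,1)$ and
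$\delta\in(0,1]$, and put
\begin{equation}
g:=\delta\log(1/p)+\log t+\frac5\delta\log(4v).
\label{eq:g}
\end{equation}
For every $n\geq1$, every unassisted code for $W_{\mathcal S,p}$ with
$M\geq2^{ng}$ messages satisfies
\begin{equation}
P_e\geq2^{-(nk-\log M)^+-ng},
\label{eq:converse}
\end{equation}
even if repeated codewords are allowed. Consequently, for all $M>1$ and
$\epsilon\in(0,1)$,
\begin{equation}
N(W_{\mathcal S,p},M,\epsilon)\geq
\min\Big\{\frac{\log M}g,\ \frac\ell g,\ \frac{\log M+\ell}{k+g}\Big\}.
\label{eq:Nlower}
\end{equation}
\end{theorem}

Frustration concerns a single letter, whereas the theorem must cover
blocklengths much larger than the alphabet. We first show that a
conflict can be created by conditioning on events whose probabilities
are bounded below in terms of $v$ alone.

\begin{lemma}
\label{lem:letter}
Let $\mathcal S$ be $t$-frustrated. Let $P,P'$ be distributions on $A$
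under which every address has probability at most $1/(2t)$. Then there
are $j\in V$ and $b\in\{0,1\}$ such that
$$P\big(j\in T_u,\ a(j)=b\big)\geq\frac1{4v}\qquad\mbox{and}\qquad
P'\big(j\in T_u,\ a(j)=1-b\big)\geq\frac1{4v}.$$
\end{lemma}

\pf
There are at most $2v$ events of the form
$\{(u,a):j\in T_u,\ a(j)=b\}$. Remove from $A$ all those whose
$P$-probability is below $1/(4v)$. The remaining set $F$ has
$P(F)\geq1/2$, so it contains at least $t$ different addresses. Define
$F'$ from $P'$ in the same way. A conflict between $F$ and $F'$ provides
$j$ and $b$.
\qed

Two words in $A^n$ are {\em separated} in a coordinate if their letters
there have different addresses and do not conflict. They are {\em close}
if they are separated in at most $\delta n$ coordinates. Put
$$s:=2t(4v)^{2/\delta}.$$
The next proof begins by passing to a spread subfamily. This device is
familiar from communication complexity~\cite{GLMWZ} and from work on
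sunflowers~\cite{ALWZ}.

\begin{lemma}[Close pairs]
\label{lem:close}
Let $\mathcal S$ be $t$-frustrated. If $\mathcal C\subset A^n$ consists
of more than $s^n$ words with pairwise different address sequences, then
two distinct words of $\mathcal C$ are close.
\end{lemma}

\pf
For $I\subset\{1,\ldots,n\}$ and $w\in U^I$, let $\mathcal C_{I,w}$ be the
set of words of $\mathcal C$ whose addresses on $I$ equal $w$. Choose
$(I,w)$ to maximize $|\mathcal C_{I,w}|s^{|I|}$, and put
$S=\mathcal C_{I,w}$. Comparison with $I=\emptyset$ gives
$|S|s^{|I|}>s^n$. Hence $|S|\geq2$, and so some coordinate lies outside
$I$. By maximality,
\begin{equation}
\mbox{at most $s^{-r}|S|$ words of $S$ have given addresses in $r$ given
coordinates outside $I$.}
\label{eq:spread}
\end{equation}

Start with $S_1=S_2=S$, and visit the coordinates outside $I$ one at a
time. At coordinate $i$, let $P_1,P_2$ be the laws of the $i$th letter of
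a uniform word from the current sets $S_1,S_2$. There are two kinds of
step.
\begin{itemize}
\item {\em Forced step.} Some address has probability greater than
$1/(2t)$ under some $P_c$. Choose one such $c$ and address, and keep in
$S_c$ only the words with that address in coordinate $i$. Leave the
other set unchanged.
\item {\em Conflict step.} Otherwise, take $(j,b)$ from
Lemma~\ref{lem:letter}. Keep in $S_1$ the words whose $i$th label gives
$j$ the value $b$, and in $S_2$ those whose $i$th label gives it the
value $1-b$.
\end{itemize}
Both sets remain nonempty. Suppose $S_c$ is restricted in $r_c$ forced
steps. Each of these shrinks it by a factor of at most $2t$, and each
conflict step by a factor of at most $4v$. By~\eqref{eq:spread}, its final
size satisfies
$$(4v)^{-n}(2t)^{-r_c}|S|\leq|S_c|\leq s^{-r_c}|S|.$$
Since $s/(2t)=(4v)^{2/\delta}$, this gives $r_c\leq\delta n/2$.

Take a word from each final set. They have equal addresses on $I$, and
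they conflict at every conflict step. So they are separated in at most
$r_1+r_2\leq\delta n$ coordinates. By~\eqref{eq:spread} with $r=1$, the
first step is a conflict step, so the two words are distinct.
\qed

\noindent{\sc Proof of Theorem~\ref{thm:converse}.}
Let $\omega$ consist of $Z^n$, $J^n$ and the erasure pattern. Given
$\omega$, the output is a function $f_\omega$ of the codeword. The sum
over messages of the conditional probabilities of correct decoding is
then at most the number of different outputs. So, for any ordering
$x(1),\ldots,x(M)$ of the codewords,
\begin{equation}
MP_e\geq\sum_{m=1}^M\PP\big(f_\omega(x(m))=f_\omega(x(m'))
\mbox{ for some }m'<m\big).
\label{eq:order}
\end{equation}
Let $M_1$ be the number of different address sequences in the code, and
list one codeword with each of them first.

Suppose $M_1\leq M/2$. When $J^n=(0,\ldots,0)$, words with the same
address sequence give the same output. Each of the last $M-M_1$ terms
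in~\eqref{eq:order} is therefore at least $v^{-n}$, and
$P_e\geq v^{-n}/2$.

Suppose instead that $M_1>M/2$. Since $\log(4v)\geq2$, the
definition~\eqref{eq:g} gives
\begin{equation}
g\geq4+\log s+\log v+\delta\log(1/p).
\label{eq:gs}
\end{equation}
In particular $M_1\geq2s^n$. Join two of the first $M_1$ codewords if they
are close. By Lemma~\ref{lem:close}, this graph has independence number
at most $s^n$. By Tur\'an's theorem, its number of edges is at least
$$\frac{M_1}2\Big(\frac{M_1}{s^n}-1\Big)\geq\frac{M_1^2}{4s^n}
\geq\frac{M^2}{16s^n}.$$

Consider an edge $m'<m$, with address sequences $(u_i')$ and $(u_i)$. Let
$\mathcal E_{m,m'}$ be the event that:
\begin{itemize}
\item $Z_i=u_i+u_i'$ in every coordinate;
\item wherever the two letters conflict, $J_i$ is the first variable (in
a fixed order) at which they do;
\item every coordinate in which the words are separated is erased.
\end{itemize}
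This event has probability at least $(Kv)^{-n}p^{\delta n}$. On it, the two
codewords give the same output: this follows from~\eqref{eq:collide}
where they conflict, from $Z_i=0$ where their addresses agree, and from
the erasures elsewhere. For fixed $m$, the events $\mathcal E_{m,m'}$ are
disjoint, because they prescribe different values of $Z^n$. Summing over
the edges in~\eqref{eq:order} gives
$$P_e\geq\frac M{16K^n}\Big(\frac{p^\delta}{sv}\Big)^n.$$

In both cases
$P_e\geq\frac1{16}\min\{1,M/K^n\}(p^\delta/(sv))^n$,
and~\eqref{eq:converse} follows from~\eqref{eq:gs}.

Finally, take a code with at least $M$ messages and $P_e\leq\epsilon$.
Either $n\geq(\log M)/g$, or~\eqref{eq:converse} applies and gives
$\ell\leq(nk-\log M)^++ng$. In the latter case, $\ell\leq ng$ or
$\log M+\ell\leq n(k+g)$. This proves~\eqref{eq:Nlower}.
\qed

\section{Sample complexity with and without entanglement}

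\subsection{Nonasymptotic bounds}

We need a frustrated system with few variables that entanglement can
unscramble. As in~\cite{CLMW}, the sender will transmit a measurement
setting together with its outcome. We use many magic squares in
parallel, and retain only a sparse set of the possible settings.

\begin{proposition}[Magic systems]
\label{prop:magic}
For each $k\geq1$ there is a $6$-frustrated system $\mathcal M_k$, with
address set $\FF_2^k$ and $v=9\cdot6^7k+1$ variables, for which entangled
parties can meet the first hypothesis of Lemma~\ref{lem:unscramble}.
Moreover, every $h_{z,j}$ maps the uniform distribution on $A$ to the
uniform distribution on $U$.
\end{proposition}

\pf
Take $q=6^7k$ copies of the square. The variables are their cells and the
dummy. For each address and each copy, choose one of the six lines
uniformly and independently. Given six distinct addresses in order, a
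given copy assigns the three rows to the first three addresses and the
three columns to the last three with probability at least $6^{-6}$. The
probability that some six addresses have no such copy is at most
$2^{6k}(1-6^{-6})^q\leq(2/e)^{6k}<1$. Fix a choice for which such a copy
always exists.

Let $T_u$ be the union of the $q$ lines assigned to $u$, and let
$\Lambda_u$ consist of the $4^q$ ways to fill all of them validly. Suppose
$F$ and $F'$ each contain six different addresses. We can pick three
inputs from each so that the six addresses picked are distinct. In some
copy, these inputs fill the three rows and the three columns,
respectively. Proposition~\ref{prop:square}$(i)$ gives a conflict between
$F$ and $F'$.

For each channel use, the parties share $\Phi^{\otimes q}$. The sender
measures in each copy the line assigned to $u$, and takes the outcomes as
her label $a$. If $J\neq0$, the receiver measures the matrix in cell $J$.
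By Proposition~\ref{prop:square}$(ii)$, he obtains $a(J)$ whenever
$J\in T_u$.

Under the uniform distribution on $A$, the address is uniform and, given
the address, each bit of the label is unbiased. On each set $\{u,u+z\}$,
the map $h_{z,j}$ therefore either preserves the address or replaces it
by a uniform member of the set. This proves the last claim.
\qed

\begin{theorem}[Both bounds on one channel]
\label{thm:main}
For every $\eta\in(0,1)$ there is a DMC $W$, with positive capacity and
zero-error capacity zero, such that
\begin{align}
N_\ent(W,M,\epsilon)&\leq(1+\eta)\frac{\log M}{C_{1/2}(W)}+1,
\label{eq:main1}\\
N(W,M,\epsilon)&\geq(1-\eta)\frac{\log M+\log(1/\epsilon)}{C_{1/2}(W)},
\label{eq:main2}
\end{align}
for all $M>1$ and $\epsilon\in(0,1)$ with
$\eta\leq\log(1/\epsilon)/\log M\leq1/\eta$. In particular, for all
$\epsilon\in(0,1)$,
$$n^*_\ent(W,\epsilon)\leq(1+\eta)\frac{\log(1/\epsilon)}{C_{1/2}(W)}+1,
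\qquad
n^*(W,\epsilon)\geq(1-\eta)\frac{2\log(1/\epsilon)}{C_{1/2}(W)}.$$
\end{theorem}

\pf
Let $W=W_{\mathcal M_k,p}$, with $k$ large and
$$L=\lceil k^{1/4}\rceil,\qquad p=2^{-kL},\qquad\delta=L^{-2}.$$
Every input can be erased, so the zero-error capacity is zero.
Proposition~\ref{prop:magic}, Lemma~\ref{lem:unscramble}
and~\eqref{eq:caps} give
$$N_\ent(W,M,\epsilon)\leq\Big(1+\frac1{\eta L}\Big)\frac k{k-2}\cdot
\frac{\log M}{C_{1/2}(W)}+1.$$

Since $t=6$ and $v=O(k)$, the constant in~\eqref{eq:g} is
$g=k/L+O(L^2\log k)=O(k^{3/4})$. By assumption,
$\min\{\log M,\ell\}\geq\frac\eta{1+\eta}(\log M+\ell)$. Once $g\leq\eta k$,
the last term in~\eqref{eq:Nlower} is therefore the smallest.
Using~\eqref{eq:caps} again,
$$N(W,M,\epsilon)\geq\frac{k-2}{k+g}\cdot\frac{\log M+\ell}{C_{1/2}(W)}.$$
Both claims follow when $k$ is large enough in terms of $\eta$ alone.
\qed

\noindent{\bf Remarks.}
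\begin{enumerate}
\item {\em Limits of converse methods.} The noiseless channel shows that
the leading constant on the left of~\eqref{eq:VK} cannot be raised, and
the theorem shows that the one on the right cannot be lowered. It also
shows that any converse valid for assisted codes, however much
information about $W$ it uses, underestimates $n^*$ on these channels by
a factor close to two for small $\epsilon$.

\item {\em The capacities.} By~\eqref{eq:Gstate} and the last part of
Proposition~\ref{prop:magic}, $G_W(\rho)=-\log(p+(1-p)K^{-\rho})$. So $W$
has the same capacities of all orders as the $K$-ary erasure channel,
whose unassisted sample complexity is about half as large.

\item {\em Size of the examples.} The alphabets have $2^{O(k)}$ letters,
and each channel use consumes $O(k)$ entangled pairs of qubits. The
implied constants are large, and $k\to\infty$ as $\eta\to0$. We do not
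know whether a single DMC attains the factor two exactly, and we make no
claim about particular channels such as the binary symmetric channel.

\item {\em The erasures.} They pay for the $\delta n$ coordinates that
Lemma~\ref{lem:close} does not control. The argument gives no bound on
the zero-error capacity of the channel with $p=0$.
\end{enumerate}

\subsection{The largest gain from entanglement}

\begin{theorem}[Gain in blocklength]
\label{thm:gain}
For every $\theta>0$,
$$\sup_W\;\limsup_{M\to\infty}
\frac{N(W,M,M^{-\theta})}{N_\ent(W,M,M^{-\theta})}=1+\theta,$$
where the supremum is over all DMCs of positive capacity. The same holds
with $\liminf$ in place of $\limsup$.
\end{theorem}

\pf
For $\eta<\min\{\theta,1/\theta\}$, Theorem~\ref{thm:main} gives a channel
for which the $\liminf$ is at least $(1+\theta)(1-\eta)/(1+\eta)$. It
remains to bound the $\limsup$ for an arbitrary $W$. Put
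$$R_1=\max_{0\leq\rho\leq1}\frac{G_W(\rho)}{\rho+\theta},\qquad
R_2=\sup_{\rho\geq0}\frac{G_W(\rho)}{\rho+\theta}.$$
For $\rho\geq1$, Proposition~\ref{prop:classical}$(i)$ gives
$G_W(\rho)/(\rho+\theta)\leq C_{1/2}(W)=G_W(1)\leq(1+\theta)R_1$. Hence
$R_2\leq(1+\theta)R_1$. Proposition~\ref{prop:classical}$(ii)$ gives
$N(W,M,M^{-\theta})\leq\lceil(\log M)/R_1\rceil$.

Let $n=N_\ent(W,M,M^{-\theta})$. By~\eqref{eq:test}, $1-P_e\leq|B|^n/M$, so
$n\to\infty$ with $M$. Suppose that $n\leq(\log M)/R$ for some $R>R_2$ and
arbitrarily large $M$. Then $E^*_\ent(R)\geq\theta R$. But
Proposition~\ref{prop:assisted}$(ii)$ and the definition of $R_2$ give
$E^*_\ent(R)\leq E_{\rm sp}(R_2)\leq\theta R_2$, a contradiction. The
$\limsup$ is therefore at most $R_2/R_1\leq1+\theta$.
\qed

\subsection{General Gallager functions and target rates}
\label{s:profiles}

For the channels of Theorem~\ref{thm:main}, $G_W(\rho)$ is nearly linear
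on bounded intervals. The separation does not depend on this feature.

Let $G:[0,\infty)\to[0,\infty)$ be any concave nondecreasing function with
$G(0)=0$ and $G'(0+)=1$. One example is $G_W/C(W)$ for a symmetric DMC of
positive capacity. The associated random coding and sphere packing
exponents are
$$e_{\rm r}(r):=\max_{0\leq\rho\leq1}[G(\rho)-\rho r],\qquad
e_{\rm sp}(r):=\sup_{\rho\geq0}[G(\rho)-\rho r].$$
Let $r_\infty=\lim_{\rho\to\infty}G(\rho)/\rho$. Then $e_{\rm sp}$ is infinite
below $r_\infty$, and finite and continuous above it. The following
theorem is proved in Appendix~\ref{app:profile}.

\begin{theorem}[Random coding versus sphere packing]
\label{thm:profile}
For every such $G$ there are DMCs $W_k$, with zero-error capacity zero,
such that as $k\to\infty$:
\begin{itemize}
\item[$(a)$] $\frac1kG_{W_k}(\rho)\to G(\rho)$ for every $\rho\geq0$.
\item[$(b)$] For every $r>0$, uniformly in $n\geq1$,
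$$-\frac1{nk}\log\epsilon^*(n,kr)\to e_{\rm r}(r).$$
\item[$(c)$] For every $r>0$ other than $r_\infty$, uniformly in $n\geq1$,
$$-\frac1{nk}\log\epsilon^*_\ent(n,kr)\to e_{\rm sp}(r).$$
\end{itemize}
\end{theorem}

To express this in terms of sample complexity, fix $b\in[0,1)$ and put
$$H:=\max_{0\leq\rho\leq1}\frac{G(\rho)-\rho b}{1+\rho},\qquad
H_\ent:=\sup_{\rho\geq0}\frac{G(\rho)-\rho b}{1+\rho}.$$
Both are positive, because $G'(0+)>b$.

\begin{corollary}[General target rates]
\label{cor:rates}
For every $\eta\in(0,1)$, all sufficiently large $k$, and all
$\epsilon\in(0,1)$,
$$(1-\eta)\frac{\log(1/\epsilon)}{kH}\leq n^*(W_k,\epsilon;kb)
\leq(1+\eta)\frac{\log(1/\epsilon)}{kH}+1.$$
The same bounds hold for $n^*_\ent(W_k,\epsilon;kb)$, with $H_\ent$ in
place of $H$.
\end{corollary}

\pf
If $0<x<H$, then $e_{\rm r}(b+x)>x$. For large $k$ and every $n$,
Theorem~\ref{thm:profile} gives a code with at least $2^{nk(b+x)}$ messages
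and $P_e\leq2^{-nkx}$. So the blocklength $\lceil\ell/(kx)\rceil$ is
feasible.

If $x>H$, then $e_{\rm r}(b+x)\leq H<x$, and for large $k$ no such code
exists at any $n$. A feasible code with $n\leq\ell/(kx)$ would be one, so
$n^*(W_k,\epsilon;kb)>\ell/(kx)$.

The assisted case is the same, using $e_{\rm sp}$ and choosing $x$ with
$b+x\neq r_\infty$.
\qed

With $\alpha=1/(1+\rho)$ we have
$(1-\alpha)(C_\alpha(W)-\beta)=(G_W(\rho)-\rho\beta)/(1+\rho)$. By the
estimate~\eqref{eq:sandwich} in Appendix~\ref{app:profile}, the
denominator in~\eqref{eq:VK3}, for $W_k$ and $\beta=kb$, is asymptotic to
$kH$. For $b=0$, the two sides of~\eqref{eq:VK2} are likewise asymptotic
to $kH$ and $kH_\ent$. Thus neither~\eqref{eq:VK3} nor the lower bound
in~\eqref{eq:VK2} can be improved by a constant factor, for any concave
limiting shape of the Gallager function.

\section{Computational hardness}
\label{s:hard}

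The cutoff rate is obtained by minimizing a convex quadratic form,
and~\eqref{eq:VK} gives $C_{1/2}(W)/2\leq R_*(W)\leq C_{1/2}(W)$. One might
hope that another tractable functional locates $R_*$ more precisely. We
show that none does so by a constant factor, unless ${\rm P}={\rm NP}$.

Barman and Fawzi~\cite{BF} found the approximation threshold for the
one-shot success probability, and Boche and Deppe~\cite{BD} studied the
Turing computability of the reliability function for channels with
computable real entries. Here the channel is a rational matrix, and the
gap has to persist at all blocklengths.

\begin{theorem}[The factor of two is NP-hard to improve]
\label{thm:hard}
Fix $\eta\in(0,1/3)$. Given the rational transition matrix of a DMC $W$
with positive capacity and zero-error capacity zero, it is NP-hard to
distinguish between the following cases:
\begin{itemize}
\item[$(a)$] $n^*(W,\epsilon)\leq(1+\eta)\log(1/\epsilon)/C_{1/2}(W)+1$ for
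all $\epsilon\in(0,1)$.
\item[$(b)$] $n^*(W,\epsilon)\geq2(1-\eta)\log(1/\epsilon)/C_{1/2}(W)$ for
all $\epsilon\in(0,1)$.
\end{itemize}
Hence, for each fixed $\lambda<2$, it is NP-hard to find $\hat R$ with
$\hat R\leq R_*(W)\leq\lambda\hat R$.
\end{theorem}

We use two published results. H\aa stad~\cite{hastad} proved that it is
NP-hard to distinguish satisfiable 3-CNF formulas from those in which no
assignment satisfies more than $90\%$ of the clauses.
Zuckerman~\cite{zuckerman} proved that, for each fixed $L\geq2$ and all
large $k$, there is a polynomial-time computable map
$${\rm Ext}:\{0,1\}^k\times\{1,\ldots,D\}\to\{0,1\}^{k'},\qquad
D=O(k),\quad k'\geq k/(2L),$$
with the following property. If the first argument is uniform on a set of
size at least $2^{k/L}$, and the second is uniform and independent, then
the output is within $1/100$ of uniform in total variation. The
constraint system below is of the kind used to prove the hardness of the
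clique problem~\cite{FGLSS,zuckerman}.

\medskip

\pf
Fix a large integer $L\geq12$. Take a formula with $c$ clauses, where we
may assume that $c$ is large. Put $w=\lceil\log c\rceil\geq4$ and $k=L^3w$.
Truncate the output of ${\rm Ext}$ to $w$ bits, and map $\{0,1\}^w$ onto the
set of clauses. Each address $u\in\FF_2^k$ then selects at most $D$
clauses, one for each value of the second argument. Since $2^w<2c$, any
$t=2^{k/L}$ addresses together select at least $98\%$ of the clauses.

Let $V$ consist of the variables of the formula and the dummy. Let $T_u$
be the set of variables in the clauses selected by $u$, and let
$\Lambda_u$ be the set of assignments to $T_u$ that satisfy those clauses.
If some $\Lambda_u$ is empty, the formula is unsatisfiable, and we output
the fixed channel of Theorem~\ref{thm:main}, which satisfies~$(b)$.
Otherwise we have a constraint system $\mathcal S$, and we output
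$W_{\mathcal S,p}$ with $p=2^{-kL}$. Its alphabets have
$2^{O(k)}=c^{O(1)}$ letters, and its matrix can be written down in
polynomial time.

Suppose that an assignment $\phi$ satisfies the formula. The sender
always uses the restriction of $\phi$ to $T_u$ as her label, and the
receiver uses the bit $\phi(J)$. Lemma~\ref{lem:unscramble}
and~\eqref{eq:caps} give
$$n^*(W,\epsilon)\leq\Big(1+\frac1L\Big)\frac k{k-2}\cdot
\frac\ell{C_{1/2}(W)}+1,$$
which implies $(a)$ for large $L$.

Suppose that at most $90\%$ of the clauses can be satisfied. We claim that
$\mathcal S$ is $t$-frustrated. If not, take $F,F'$ with at least $t$
addresses each and no conflict between them. Whenever a variable is
assigned by a member of $F$ and by a member of $F'$, all members of
$F\cup F'$ that assign it give it the same value. These common values
satisfy every clause selected by both $F$ and $F'$. At least $96\%$ of the
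clauses are of this kind, a contradiction.

Now apply Theorem~\ref{thm:converse} with $\delta=L^{-2}$. Since
$v\leq3c+1$, we have $\log(4v)\leq w+4\leq2w$, and so $g\leq12k/L\leq k$.
By~\eqref{eq:Nlower} and~\eqref{eq:caps},
$$n^*(W,\epsilon)\geq\frac{2\ell}{k+g}\geq
\frac{k-2}{k(1+12/L)}\cdot\frac{2\ell}{C_{1/2}(W)},$$
which implies $(b)$ for large $L$.

In case $(a)$ we have $R_*\geq C_{1/2}/(1+\eta)$, and in case $(b)$ we have
$R_*\leq C_{1/2}/(2-2\eta)$. The last claim follows by taking $\eta$ small.
\qed

\appendix

\section{Proof of Proposition~\ref{prop:assisted}$(ii)$}
\label{app:sp}

This is the usual change of measure argument. We may assume
$E:=E_{\rm sp}(R')<\infty$. Take an assisted code with $M\geq2^{nR}$, and put
$\kappa_n=(n+1)^{|A|}$. The words of some type $P$ have total
$\mu$-probability at least $1/\kappa_n$. Let $\mu'$ be $\mu$ conditioned on
this type, so that $\mu'\leq\kappa_n\mu$.

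By Proposition~\ref{prop:classical}$(iii)$, there is a channel $W'$ with
$I(P,W')\leq R'$ and $D(W'\|W|P)\leq E$. Let $Q$ be its output distribution
under $P$. For $x$ of type $P$, let $B_x$ be the set of $y$ such that
$$W'^n(y|x)\leq2^{nR'+n^{2/3}}Q^n(y)\qquad\mbox{and}\qquad
W'^n(y|x)\leq2^{nE+n^{2/3}}W^n(y|x).$$
Under $W'^n(\cdot|x)$, the two log-likelihood ratios have means at most
$nR'$ and $nE$. Their variances are $O(n)$, with a constant that depends
only on $W$. So Chebyshev's inequality gives $W'^n(B_x|x)=1-o(1)$,
uniformly in $x$ and in the code. By~\eqref{eq:test},
$$\sum_x\mu'(x)\sum_{y\in B_x}W'^n(y|x)\tau(x,y)
\leq\frac{\kappa_n2^{nR'+n^{2/3}}}M=o(1).$$
Using~\eqref{eq:test} once more,
$$\kappa_nP_e\geq\sum_x\mu'(x)\sum_{y\in B_x}W^n(y|x)[1-\tau(x,y)]
\geq(1-o(1))\,2^{-nE-n^{2/3}}.$$
Hence $E^*_\ent(R)\leq E$.
\qed

\section{Proof of Theorem~\ref{thm:profile}}
\label{app:profile}

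The channel will reveal a scrambled prefix of the address, of random
length. Let $L=\lceil k^{1/4}\rceil$, and define a distribution on the {\em
levels} $0,\ldots,k$ by
$$\pi_i\propto2^{-k\min\{e_{\rm sp}(i/k),\,L\}}.$$
The function $e_{\rm sp}$ is nonnegative and nonincreasing, and
$e_{\rm sp}(1)=0$. The normalizing constant therefore lies in $[1,k+1]$, and
\begin{equation}
\pi_0\geq\frac{2^{-kL}}{k+1},\qquad
\pi_{\lceil kr'\rceil}\geq\frac{2^{-ke_{\rm sp}(r')}}{k+1}
\quad\mbox{for }r'\in[0,1].
\label{eq:pi}
\end{equation}

For $u\in\FF_2^k$, let $u^{(i)}$ denote its first $i$ bits. An input of
$W_k$ is a tuple $(u,a_1,\ldots,a_k)$, where $a_i$ is a label for the
address $u^{(i)}$ in the system $\mathcal M_i$. The channel draws a level
$I\sim\pi$ and reveals it. If $I=0$, it reveals nothing else. If $I=i\geq1$,
it draws $(Z,J)$ for the system $\mathcal M_i$ and reveals
$(Z,J,h_{Z,J}(u^{(i)},a_i))$. Since $\pi_0>0$, the zero-error capacity is
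zero. Also $\log|A|\geq k^2$, so codes of rate $kr$ exist for each fixed $r$
and all large $k$.

\medskip

\noindent{\em Part $(a)$.}
Given a state of level $i$, there are at most $2^i$ possible outputs. By
Proposition~\ref{prop:magic}, the uniform input makes all $2^i$ equally
likely. So~\eqref{eq:Gstate} and convexity give
\begin{equation}
2^{-G_{W_k}(\rho)}=\sum_{i=0}^k\pi_i2^{-\rho i}.
\label{eq:Gk}
\end{equation}
We have $e_{\rm sp}(r')+\rho r'\geq G(\rho)$ for all $r'$. Equality holds when
$r'$ is a supergradient of $G$ at $\rho$, and there is one in $[0,1]$.
Bounding every term in~\eqref{eq:Gk} from above, and the term
$i=\lceil kr'\rceil$ from below by~\eqref{eq:pi}, we obtain
\begin{equation}
\min\{G(\rho),L\}-\frac{\log(k+1)}k\leq\frac{G_{W_k}(\rho)}k
\leq G(\rho)+\frac{\rho+\log(k+1)}k.
\label{eq:sandwich}
\end{equation}
This proves $(a)$.

\medskip

\noindent{\em Part $(b)$.}
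Proposition~\ref{prop:classical}$(ii)$ and~\eqref{eq:sandwich} give, for all
$n$,
$$-\tfrac1n\log\epsilon^*(n,kr)\geq ke_{\rm r}(r)-\log(k+1).$$
For the reverse inequality, let $r_c$ be a supergradient of $G$ at $1$, and
put $r'=\min\{1,\max\{r,r_c\}\}$. Then
\begin{equation}
e_{\rm sp}(r')+(r'-r)^+\leq e_{\rm r}(r).
\label{eq:rprime}
\end{equation}
Indeed, if $r\leq r_c$ the left side is $G(1)-r$. If $r_c<r\leq1$, the
supremum defining $e_{\rm sp}(r)$ is attained at some $\rho\leq1$. If $r>1$,
the left side is zero.

Let $i=\lceil kr'\rceil\geq1$. Condition on the event that all $n$ levels lie
in $\{0,i\}$, which has probability at least $\pi_i^n$. The channel then acts
on $(u^{(i)},a_i)$ as $W_{\mathcal M_i,p}$, with
$p=\pi_0/(\pi_0+\pi_i)\geq\pi_0$, except that $(Z,J)$ is hidden at erasures.
A code for $W_k$ thus induces a code for $W_{\mathcal M_i,p}$, possibly with
repeated codewords.

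Apply Theorem~\ref{thm:converse} with $\delta=L^{-2}$. By~\eqref{eq:pi},
$g=O(k^{3/4})$, so $g\leq kr$ for large $k$. Using~\eqref{eq:pi}
and~\eqref{eq:rprime}, for all $n$,
$$-\tfrac1n\log\epsilon^*(n,kr)\leq\log(1/\pi_i)+(i-kr)^++g
\leq ke_{\rm r}(r)+O(k^{3/4}).$$

\medskip

\noindent{\em Part $(c)$.}
The parties run the protocol of Proposition~\ref{prop:magic} with separate
entangled states for each level. The sender measures all of them, and the
receiver measures only at the level that occurs. By
Lemma~\ref{lem:unscramble}, he learns $u^{(I)}$ exactly.

Let $r<1$, and put $\Gamma=n(kr+\log(k+1))$, so that $\Gamma\leq nk$ for large
$k$. Define the {\em overlap} of two words in $(\FF_2^k)^n$ as the sum, over
the $n$ coordinates, of the lengths of their longest common prefixes. At
most $(k+1)^n2^{nk-\Gamma}$ words have overlap at least $\Gamma$ with a given
word. A greedy choice gives at least $2^{nkr}$ words whose pairwise overlaps
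are below $\Gamma$. This code is decoded correctly whenever the levels sum to
at least $\Gamma$. By Markov's inequality and~\eqref{eq:Gk}, for every
$\rho\geq0$,
$$\epsilon^*_\ent(n,kr)\leq2^{\rho\Gamma-nG_{W_k}(\rho)}.$$
By $(a)$, the lower limit in $(c)$ is at least $G(\rho)-\rho r$ for every
$\rho$, uniformly in $n$. It is therefore at least $e_{\rm sp}(r)$. For
$r\geq1$ this bound is trivial, and for $r<r_\infty$ nothing more is needed.

Now let $r>r_\infty$. Take $r'\in(0,1]$ with $r'<r$, and put
$i=\lceil kr'\rceil$, so that $i\leq kr-1$ for large $k$. If all $n$ levels
equal $i$, then at most $2^{ni}$ outputs are possible given the states. By
the second identity in~\eqref{eq:test}, an assisted code with $M\geq2^{nkr}$
then succeeds with conditional probability at most $2^{ni}/M\leq1/2$. Hence
$\epsilon^*_\ent(n,kr)\geq\pi_i^n/2$, and~\eqref{eq:pi} gives, for all $n$,
$$-\tfrac1n\log\epsilon^*_\ent(n,kr)\leq ke_{\rm sp}(r')+\log(k+1)+1.$$
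If $r>1$, take $r'=1$. Otherwise let $k\to\infty$ and then $r'\uparrow r$,
using the continuity of $e_{\rm sp}$ at $r$.
\qed

\end{document}
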